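\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\RG}{\R_\Gamma}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\PGd}{\mathrm{PG}_{\delta}}
\newcommand{\PFs}{\mathrm{PF}_{\sigma}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\sse}{\subseteq}

\begin{document}
\title{On the size of deterministic asynchronous automata over infinite traces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Over two processes, a language of finite traces given by an $N$-state DFA has a deterministic asynchronous automaton with $O(N^2)$ local states. We show that no polynomial bound holds for infinite traces. Consider two processes that both run forever, and a language in the class $\PGd$ of Diekert and Muscholl, given by a deterministic B\"uchi word automaton with $N$ states. If the alphabet may grow linearly with $N$, the worst-case number of local states is $2^{\Theta(N\log N)}$ for B\"uchi acceptance and $2^{\Theta(N)}$ for Muller acceptance. The cost remains superpolynomial over a fixed alphabet, with processes that synchronize infinitely often.
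\end{abstract}

\section{Introduction}

A property of a concurrent system is often easiest to describe by a sequential automaton that reads an interleaving of the actions. At runtime no process sees such an interleaving. The automaton has to be split into local components that exchange information only when the system synchronizes, and it matters how much memory these components need.

For finite executions and a fixed set of processes, polynomially many states suffice. Zielonka's theorem~\cite{zie87} turns a DFA for a trace-closed language into a deterministic asynchronous automaton. For $N$ states and $p$ processes, Genest, Gimbert, Muscholl and Walukiewicz~\cite{ggmw10} obtain $4^{p^4}N^{p^2}$ local states. They also prove a lower bound for locally rejecting automata, which is exponential in $p$. On trees and tree-like architectures $O(N^2)$ local states are enough~\cite{km13,lmp26}.

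Asynchronous automata for infinite executions were constructed in~\cite{gp92,dm94,kms95,cha14}. In their study of distributed monitoring, Diekert and Muscholl~\cite{dm12} introduced the class $\PGd$ of countable intersections of prime-open sets of $\Gamma$-infinite traces, and the dual class $\PFs$. They state that the sets in $\PGd\cap\PFs$ are locally monitorable, and that a recognizable set is in $\PGd$ exactly if it has a deterministic asynchronous B\"uchi automaton. They give no bound on the size of that automaton. We are not aware of an earlier superpolynomial lower bound for distributing a \emph{deterministic} automaton over a \emph{fixed} number of processes.

In this paper we determine this size for two processes, both in $\Gamma$. Let a language in $\PGd$ be given by a deterministic B\"uchi word automaton with $N$ states. Our main result is that in the worst case $2^{\Theta(N\log N)}$ local states are necessary and sufficient for a deterministic asynchronous B\"uchi automaton, and $2^{\Theta(N)}$ for a Muller automaton. The examples use $O(N)$ letters. For languages in $\PGd\cap\PFs$, on the other hand, $2N^2$ local states suffice.

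We prove three further lower bounds, again for two processes and over alphabets of polynomial size. If the input is a non-deterministic B\"uchi automaton, as in the monitor construction of~\cite{dm12}, the lower bounds rise to $2^{\Omega(N^2\log N)}$ and $2^{\Omega(N^2)}$. Both exceed the cost $2^{O(N\log N)}$ of sequential determinization~\cite{saf88}. If the input is deterministic and the processes synchronize infinitely often, a lower bound of $2^{\Omega(N^{1/3})}$ remains. Finally, \cite{dm12} proposes monitors that may report any one of several overlapping properties. Distributing such a monitor costs $2^{\Theta(N\log N)}$ states, already for two locally safety languages. We begin with this last result, because it shows in the simplest form how a sequential automaton profits from the order in which it sees independent actions.

\section{Preliminaries}

We use the notions of~\cite{dm12}, specialized to two processes $\alpha$ and $\beta$. The alphabet is a disjoint union $\Sigma=A\cup B\cup D$ of the \emph{local actions} of $\alpha$, the local actions of $\beta$, and the \emph{joint actions}. Two finite or infinite words are equivalent if they have the same projection to $A\cup D$ and the same projection to $B\cup D$. An equivalence class is a \emph{trace}, its members are its \emph{linearizations}, and $\R$ is the set of all traces. A set of words is \emph{trace-closed} if it is a union of classes. We denote traces by words. For $x\in A^\omega$ and $y\in B^\omega$, the trace with projections $x$ and $y$ is written $xy$. We put $[n]=\{1,\dots,n\}$.

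A word automaton \emph{accepts} $L\sse\R$ if it accepts exactly the linearizations of the traces in $L$. Deterministic word automata are assumed to be complete. A \emph{bottom component} of a finite graph is a strongly connected component that no edge leaves.

A finite trace is \emph{prime} if it has exactly one maximal event. Here these are the non-empty traces $wu$ where $w$ is empty or ends with a joint action, and $u\in A^*\cup B^*$. A union of sets $p\R$ with $p$ prime is \emph{prime-open}. The complement of a prime-open set is a \emph{locally safety language} if its set of linearizations is regular.

Throughout, $\Gamma=\{\alpha,\beta\}$. The set $\RG$ of $\Gamma$-infinite traces then consists of the traces that contain a joint action and in which each process takes part in infinitely many actions.

\begin{definition}
A set $L$ is in $\PGd$ if $L=\RG\cap\bigcap_{k\ge1}U_k$ with all $U_k$ prime-open. A set $L\sse\RG$ is in $\PFs$ if $\RG\setminus L$ is in $\PGd$.
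\end{definition}

Since prime-open sets are closed under union, $\PGd$ is closed under finite union and intersection.

A \emph{deterministic asynchronous automaton} has finite sets $S_\alpha,S_\beta$ of local states and an initial global state in $S_\alpha\times S_\beta$. A letter of $A$, $B$ or $D$ acts as a partial function on $S_\alpha$, $S_\beta$ or $S_\alpha\times S_\beta$, respectively. The \emph{size} is $\max(|S_\alpha|,|S_\beta|)$. For a trace of $\RG$ that has a run, let $\Inf_\alpha$ and $\Inf_\beta$ be the sets of local states that occur infinitely often. A \emph{Muller condition} lists the accepting pairs $(\Inf_\alpha,\Inf_\beta)$. A \emph{B\"uchi condition} is a set $F\sse S_\alpha\times S_\beta$, and it accepts if $F$ meets $\Inf_\alpha\times\Inf_\beta$. It is a special case of a Muller condition.

A right action of $\Sigma^*$ on a set has the \emph{diamond property} if $\xi ab=\xi ba$ for all elements $\xi$ and all $a\in A$, $b\in B$. The following fact goes back to~\cite{cmz93}.

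\begin{lemma}\label{lem:diamond}
In an action with the diamond property, for $u\in A^*$ and $v\in B^*$, the element $\xi uv$ is determined by $\xi$, $\xi u$ and $\xi v$.
\end{lemma}

\begin{proof}
If $\xi u=\xi u'$ and $\xi v=\xi v'$, then $\xi uv=\xi u'v=\xi vu'=\xi v'u'=\xi u'v'$. \qed
\end{proof}

So such an action on $N$ elements can be \emph{tracked} with $N^2$ local states. Each process stores the element $\xi$ reached at the last joint action, and the image of $\xi$ under its own local actions since then. At the next joint action they compute the new $\xi$ by Lemma~\ref{lem:diamond}. The minimal DFA of a trace-closed language has the diamond property, which gives the quadratic bound for finite traces.

\section{Monitors for families}\label{sec:fam}

A monitor for a family of properties selects one that is certain to hold~\cite[Sect.~4]{dm12}. We use the following precise version.

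\begin{definition}
A \emph{monitor} for $\{L_0,L_1\}$ is a complete deterministic automaton with some states labeled by a verdict $0$ or $1$. After any linearization of a prime $t$ it shows a verdict if and only if $t\R\sse L_0$ or $t\R\sse L_1$, and the verdict $c$ that it shows satisfies $t\R\sse L_c$. An asynchronous monitor shows its verdict in the local states of the processes of the last action.
\end{definition}

If both verdicts are correct, a sequential monitor may choose differently on different linearizations. So it need not have the diamond property.

The example below is a variant of the lookup problems that separate one-way from simultaneous communication, see~\cite{bjks02}. The entropy estimate is the one behind K\"orner's subadditivity of graph entropy~\cite{kor86}.

\begin{theorem}\label{thm:fam}
Over two processes, a family with an $N$-state sequential monitor has an asynchronous monitor of size $N^{N+1}$. For every $n\ge2$ there are locally safety languages $L_0,L_1$ over $O(n)$ letters, with $L_0\cup L_1=\R$, such that $\{L_0,L_1\}$ has a sequential monitor with $2n+3$ states, and every asynchronous monitor has size at least $n^{n/2}$.
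\end{theorem}

\begin{proof}
For the upper bound, each process stores the state of the sequential monitor at the last joint action, and the map on states induced by its local actions since then. At a joint action they apply the map of $\alpha$, then that of $\beta$, then the action. After a prime, the processes of the last action know the state reached on one of its linearizations.

For the lower bound, let $A$ consist of letters $a_1,\dots,a_n$, which denote the identity of $[n]$, and three letters that denote generators of the monoid of all maps $[n]\to[n]$. Every word of $A^*$ then denotes a map. Define $B$ in the same way with letters $b_1,\dots,b_n$, and let $D=\{d_1,\dots,d_n\}$.

A prime $a_iu\,b_jv\,d_k$ with $u\in A^*$, $v\in B^*$ is a \emph{test} if the maps $g,h$ denoted by $u,v$ satisfy $g(j)=h(i)$. Its \emph{outcome} is $1$ if this common value is $k$, and $0$ otherwise. Let $L_c$ be the set of traces that have no test with outcome $1-c$ as a prefix. These are locally safety languages. At most one prefix of a trace is a test, so $L_0\cup L_1=\R$, and after a test the only correct verdict is its outcome.

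If the first letter read is $a_i$, the sequential monitor stores $i$, applies all letters of $B$ to the stored number, and ignores $A$. If the first letter is $b_j$, it acts symmetrically. At the first joint action $d_k$ it enters a sink with verdict $1$ if the stored number is $k$, and with verdict $0$ otherwise. On any other first letter it enters the sink with verdict $0$. It has $2n+3$ states. On a test it computes $h(i)$ or $g(j)$, so its verdicts are correct. The primes without a verdict lie in some $a_iA^*$ or $b_jB^*$, and they extend to tests of both outcomes.

Now take an asynchronous monitor. For each map fix a word of $A^*$ and a word of $B^*$ denoting it. Let $\mu_i(g)$ be the state of $\alpha$ after $a_i$ and the word for $g$, and define $\nu_j(h)$ likewise for $\beta$. Fix $i,j$. Among pairs with $g(j)=h(i)$, the states $\mu_i(g),\nu_j(h)$ determine the common value, since they determine the verdict after every $d_k$.

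Choose $X\in[n]$ uniformly, and then $g,h$ independently and uniformly subject to $g(j)=h(i)=X$. The two states determine $X$ and are independent given $X$. Hence, for mutual information,
\[
\log n=I\bigl(X;\mu_i(g),\nu_j(h)\bigr)\le I\bigl(g(j);\mu_i(g)\bigr)+I\bigl(h(i);\nu_j(h)\bigr).
\]
Each term on the right involves a single, uniformly distributed map. The values of such a map are independent, so
\[
\sum_j I\bigl(g(j);\mu_i(g)\bigr)\le I\bigl(g;\mu_i(g)\bigr)\le\log|S_\alpha|,
\]
and similarly for $\beta$. Summing over $i$ and $j$ gives $|S_\alpha|\,|S_\beta|\ge n^n$. \qed
\end{proof}

\begin{remark}
The lower bound also holds for monitors that may postpone their verdict, as long as a verdict always remains reachable. Two tests with different outcomes must still lead to different global states.
\end{remark}

\section{Lower bounds for infinite traces}

A deterministic B\"uchi automaton has a similar freedom. It may visit its final states at different moments on different linearizations, provided that the limit is the same. We distinguish two cases, according to whether the actions that occur infinitely often in the hard traces connect the two processes.

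\subsection{Disconnected case}

We need two lemmas on word automata. The first is a standard argument, cf.~\cite{djw97,loe99}.

\begin{lemma}\label{lem:chain}
Let a finite alphabet $X$ act on a finite non-empty set $S$. Assume that any two loops at the same state have alphabets that are comparable by inclusion. Then $|S|\ge|X|!$.
\end{lemma}

\begin{proof}
This is clear for $|X|\le1$. Otherwise choose for each $e\in X$ a bottom component $S_e$ for the action of $X\setminus\{e\}$. Every state of $S_e$ has a loop with alphabet exactly $X\setminus\{e\}$. So the sets $S_e$ are pairwise disjoint, and by induction each has at least $(|X|-1)!$ elements. \qed
\end{proof}

For the second lemma, assign to each letter $e\in X$ an \emph{eraser} $\bar e\notin X$. Several letters may have the same eraser. An \emph{$e$-repetition} is a word $ewe$ where $\bar e$ does not occur in $w$. The letter $e$ \emph{repeats} in a word that has infinitely many disjoint $e$-repetitions as factors.

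\begin{lemma}\label{lem:rep}
Consider a deterministic word automaton over $X$ and the erasers. If the set of states visited infinitely often determines whether some letter repeats, then there are at least $2^{|X|}$ states.
\end{lemma}

\begin{proof}
Form a graph on the pairs $(s,Z)$, with $s$ a reachable state and $Z\sse X$. For $e\in X\setminus Z$ there is an edge labeled $e$ to $(se,Z\cup\{e\})$. For each eraser $r$ there is an edge labeled $r$ to $(sr,\{e\in Z\mid\bar e\ne r\})$. No label of a path contains a repetition.

Let $C$ be a bottom component. Every set $Z$ occurs in $C$. If there are fewer than $2^{|X|}$ states, then $C$ contains vertices $(s,Z)$ and $(s,Z')$ with some $e\in Z\setminus Z'$. Let $z$ and $z'$ label closed walks at these two vertices, each using all edges of $C$, and let the second begin with the edge labeled $e$. The word $z$ contains $\bar e$. Since $e\in Z$, it contains $e$ after its last $\bar e$. So $zz'$ contains a repetition.

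Let $w$ lead to $s$. Then $e$ repeats in $w(zz')^\omega$, and no letter repeats in $wz^\omega$. But on both words the states visited infinitely often are those occurring in $C$. \qed
\end{proof}

Both examples of this subsection have $D=\{d\}$, and every finite trace is a prefix of a trace in the language. Hence a deterministic asynchronous automaton $\Aa$ for the language never blocks. Let $\Aa_\alpha$ be the word automaton over $A$ formed by the states of $\alpha$ reached on $dA^*$, started in the state reached on $d$. Fix $y\in B^\omega$. We have two observations.
\begin{itemize}
\item[(M)] For a Muller condition, acceptance of $dxy$ depends only on the set of states that $\Aa_\alpha$ visits infinitely often on $x\in A^\omega$.
\item[(B)] Let $z,z'$ be non-empty loops of $\Aa_\alpha$ at the state reached on $w$. If a B\"uchi condition accepts $dw(zz')^\omega y$, then it accepts $dwz^\omega y$ or $dwz'^\omega y$.
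\end{itemize}
Indeed, in (B) the set $\Inf_\alpha$ of the first trace is the union of those of the other two. Below, factors and repetitions in a trace refer to its projection to $A$.

\begin{theorem}\label{thm:det}
For every $n\ge3$ there is a language $K_n\in\PGd$ over two processes and $3n+1$ letters that is accepted by a deterministic B\"uchi word automaton with $2n+4$ states. Every deterministic asynchronous automaton for $K_n$ has size at least $2^n$ with a Muller condition, and at least $n!$ with a B\"uchi condition.
\end{theorem}

\begin{proof}
Let $A=\{a_i,\bar a_i\mid i\in[n]\}$ and $B=\{b_i\mid i\in[n]\}$. Let $K_n$ consist of the traces of $\RG$ in which, for every $i$, the letter $a_i$ repeats or $b_i$ occurs infinitely often. Having $k$ disjoint $a_i$-repetitions is a prime-open property, and so is having $k$ occurrences of $b_i$. Hence $K_n\in\PGd$.

The word automaton waits for $d$ and then repeats the following cycle. For $i=1,\dots,n$ it waits for $b_i$ or for an $a_i$-repetition, using two states. Then it waits for an action of $\alpha$, then for an action of $\beta$, and then it passes through its final state.

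For $J\sse[n]$ with $|J|\le2$, let $y_J\in B^\omega$ contain infinitely often exactly the letters $b_k$ with $k\notin J$. Then $dxy_J\in K_n$ if and only if $a_i$ repeats in $x$ for all $i\in J$. By (M) for the singletons $J$, Lemma~\ref{lem:rep} applies to $\Aa_\alpha$ and gives $2^n$ states.

Now assume a B\"uchi condition, and let $X=\{a_1,\dots,a_n\}$. Suppose that two loops $z,z'\in X^*$ at one state have incomparable alphabets, say $a_i$ occurs only in $z$ and $a_j$ only in $z'$. This contradicts (B) for $y_{\{i,j\}}$. Lemma~\ref{lem:chain} gives $n!$ states. \qed
\end{proof}

With non-determinism, $O(n)$ states let $\beta$ select among $n^2$ properties of $\alpha$.

\begin{theorem}\label{thm:nondet}
For every $n\ge1$ there is a language $M_n\in\PGd$ over two processes and $O(n^2)$ letters that is accepted by a non-deterministic B\"uchi word automaton with $7n+1$ states. Every deterministic asynchronous automaton for $M_n$ has size at least $2^{n^2}$ with a Muller condition, and at least $(n^2)!$ with a B\"uchi condition.
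\end{theorem}

\begin{proof}
All indices range over $[n]$. Let $A$ consist of letters $a_{i,k}$ and $r_k$, where $r_k$ is the eraser of every $a_{i,k}$. Let $B$ consist of letters $b_{j,i}$ and $c_{j,i}$. An \emph{$(i,j)$-link} is a word $a_{i,k}wa_{j,k}$, for some $k$, where $r_k$ does not occur in $w$.

A trace defines three relations on $[n]$. The relation $E$ contains $(i,j)$ if there are infinitely many disjoint $(i,j)$-links. The relations $E_b$ and $E_c$ contain $(j,i)$ if $b_{j,i}$, respectively $c_{j,i}$, occurs infinitely often. Let $M_n$ consist of the traces that contain $d$ and for which the composition $E\,E_b\,E\,E_c$, read from left to right, has a cycle. Then $M_n\sse\RG$. It is a finite union of finite intersections of sets in $\PGd$, so it is in $\PGd$.

The word automaton waits for $d$ and guesses an index. It then repeatedly updates the index along a link, a letter $b_{j,i}$, another link, and a letter $c_{j,i}$, and passes through a final state. Besides one element of $[n]$, it needs two control states per link (before it, and inside it while storing $k$), one for each of the two letters, and the final one. Pairs outside $E$, $E_b$, $E_c$ can be used only finitely often, and pairs inside are available from every position on. So the automaton accepts $M_n$.

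For $y=(b_{j,i'}c_{j',i})^\omega$ we have
\[
dxy\in M_n\iff (i,j)\in E\text{ and }(i',j')\in E .
\]
Some letter repeats if and only if $E$ contains a pair $(i,i)$. So (M) and Lemma~\ref{lem:rep} give $2^{n^2}$ states.

For a B\"uchi condition, regard the $n^2$ words $m_{i,j}=a_{i,1}a_{j,1}r_1$ as letters acting on $\Aa_\alpha$. If $x$ ends with an infinite product of these words, then $(i,j)\in E$ exactly if $m_{i,j}$ is used infinitely often. Two loops at one state, with $m_{i,j}$ only in the first and $m_{i',j'}$ only in the second, would contradict (B) for the word $y$ above. Lemma~\ref{lem:chain} gives $(n^2)!$ states. \qed
\end{proof}

\subsection{Connected case}

So far $\alpha$ needed a large memory because it never learned which property $\beta$ had selected. We now show that frequent synchronization does not restore a polynomial bound. We combine the lookup problem of Section~\ref{sec:fam} with the task of locking on to a thread that eventually runs without error. A task of this kind was used by Kuperberg and Skrzypczak~\cite{ks15} to separate good-for-games from deterministic word automata. In our example a small deterministic word automaton finds the thread, whichever linearization it reads.

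\begin{theorem}\label{thm:con}
For every $n\ge2$ there is a language $H_n\in\PGd$ over two processes and $O(n^3)$ letters, all of whose traces have infinitely many joint actions, that is accepted by a deterministic B\"uchi word automaton with $O(n^3)$ states. Every deterministic asynchronous Muller automaton for $H_n$ has size at least $(4/3)^{n/4}$.
\end{theorem}

\begin{proof}
Let $A$ consist of letters $a_i$, $a_{j,k}$ and $c_{k,p}$, and let $B$ consist of letters $b_j$ and $b_{i,k}$, where $i,j,k\in[n]$ and $p\in[n]^2$. Let $D=\{d\}$. A \emph{block} is a finite trace $s\,d\,t\,d$ with no $d$ in $s$ or $t$. It \emph{leads from $(i,j)$ to $p$} if for some $k$ the following hold:
\begin{enumerate}
\item In $s$, the first letter from $A$ is $a_i$ and the first letter from $B$ is $b_j$.
\item In $s$, the first letter of the form $a_{j,*}$ is $a_{j,k}$, and the first letter of the form $b_{i,*}$ is $b_{i,k}$.
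\item In $t$, the first letter of the form $c_{k,*}$ is $c_{k,p}$.
\end{enumerate}
The block determines $i,j,k,p$ if they exist. Two consecutive blocks form a \emph{break} unless, for some $p$, the first leads to $p$ and the second leads from $p$. A trace with infinitely many $d$'s is in a unique way a product of blocks. Let $H_n$ be the set of those with infinitely many breaks. A non-empty finite product of blocks is prime, so $H_n\in\PGd$.

\smallskip\noindent\emph{The word automaton.}
It enters each block either with an expected pair $(i,j)$ or with no expectation. In the first case it checks conditions 1 and 2 for $(i,j)$, and thereby finds $k$. In the second case it looks at the first letter of $s$. If this is $a_i$, it takes $k$ from the first letter $b_{i,*}$ of $s$; if this is $b_j$, from the first letter $a_{j,*}$. In both cases it then finds $p$ as in condition 3, and $p$ becomes the next expectation. If a check or a search fails, it ends the block in its final state, with no expectation. This takes $O(n^3)$ states.

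The final state is entered only on $d$, so words with finitely many $d$'s are rejected. Consider a word with infinitely many. If a block leads from $p$ to $p'$ and is entered with expectation $p$ or with none, then it is left with expectation $p'$. So if there is a last break, the final state is visited at most once more. Conversely, if the final state is visited finitely often, then almost every block leads from the expectation before it to the expectation after it, and there are finitely many breaks.

\smallskip\noindent\emph{Large fibres.}
Suppose that $\Aa$ accepts $H_n$ and has size $m<(4/3)^{n/4}$. Every finite trace extends to a trace of $H_n$, so $\Aa$ never blocks.

Let $Y$ be a finite set, and let $\Phi\sse Y^n$ be a largest fibre of a map on $Y^n$ with at most $m$ values. Call a coordinate \emph{wide} for $\Phi$ if the projection of $\Phi$ to it has more than $\frac34|Y|$ elements. If $\ell$ coordinates are not wide, then $|Y|^n/m\le|\Phi|\le(3/4)^\ell|Y|^n$. Hence $\ell<n/4$.

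For $g,h:[n]\to[n]$ and $\pi:[n]\to[n]^2$ put
\begin{gather*}
u_{i,g}=a_i\,a_{1,g(1)}\cdots a_{n,g(n)},\qquad
v_{j,h}=b_j\,b_{1,h(1)}\cdots b_{n,h(n)},\\
t_\pi=c_{1,\pi(1)}\cdots c_{n,\pi(n)} .
\end{gather*}
If $g(j)=h(i)=k$, then the block $u_{i,g}v_{j,h}\,d\,t_\pi d$ leads from $(i,j)$ to $\pi(k)$. Let $Q$ be the set of global states reached on products of such blocks.

Fix $q\in Q$. For each $i$ choose a largest fibre $\Phi_i$ of the map that sends $g$ to the state of $\alpha$ after reading $u_{i,g}$ from $q$. For each $j$ choose $\Psi_j$ in the same way for $\beta$ and $v_{j,h}$. Call $(i,j)$ \emph{good for $q$} if $j$ is wide for $\Phi_i$ and $i$ is wide for $\Psi_j$. Each requirement excludes fewer than $n^2/4$ pairs. So for every $q$, more than $n^2/2$ pairs are good.

Let $(i,j)$ be good for $q$. All traces $u_{i,g}v_{j,h}d$ with $g\in\Phi_i$ and $h\in\Psi_j$ take $q$ to one global state. Choose a largest fibre $\Pi$ of the map that sends $\pi$ to the state of $\alpha$ after reading $t_\pi$ from there. Then all blocks with $g\in\Phi_i$, $h\in\Psi_j$ and $\pi\in\Pi$ take $q$ to one state $q'$.

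The sets $\{g(j)\mid g\in\Phi_i\}$ and $\{h(i)\mid h\in\Psi_j\}$, and the set of wide coordinates of $\Pi$, have more than $3n/4$ elements each. Let $k$ lie in all three; in particular $q'\in Q$. The set $\{\pi(k)\mid\pi\in\Pi\}$ has more than $3n^2/4$ elements, so more than $n^2/4\ge1$ of them are good for $q'$. We have shown:
\begin{quote}
If $p$ is good for $q$, then there are $q'\in Q$, distinct pairs $p',p''$ good for $q'$, and two blocks that take $q$ to $q'$, one leading from $p$ to $p'$ and the other from $p$ to $p''$.
\end{quote}

\noindent\emph{Two traces.}
Form a graph on the pairs $(q,p)$ with $p$ good for $q$. Give each vertex two edges as above, to $(q',p')$ and $(q',p'')$, labeled by the two blocks. Let $C$ be a bottom component. It contains two vertices $(q',p')$ and $(q',p'')$ with $p'\ne p''$. Let $z'$ and $z''$ label closed walks at these vertices, each using all edges of $C$. Let $w$ be a product of blocks that reaches $q'$.

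The label of a walk has no break, so $wz'^\omega\notin H_n$. The last block of $z'$ leads to $p'$ and the first block of $z''$ leads from $p''$, so $w(z'z'')^\omega\in H_n$. In both runs, the pairs (global state, next block) that occur infinitely often are exactly those given by the edges of $C$. So the runs have the same sets $\Inf_\alpha$ and $\Inf_\beta$, a contradiction. \qed
\end{proof}

\begin{remark}
The two traces have at most $2n+2$ actions between successive joint actions. Also, traces with infinitely many joint actions are $\Gamma'$-infinite in the sense of~\cite{dm12} for every non-empty $\Gamma'\sse\{\alpha,\beta\}$. So the theorem does not depend on our choice of $\Gamma$.
\end{remark}

\begin{corollary}
Over a fixed alphabet of five letters and two processes, there are languages in $\PGd$ with $N$-state deterministic B\"uchi word automata whose deterministic asynchronous Muller automata have size $2^{\Omega(N^{1/8})}$. All their traces have infinitely many joint actions.
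\end{corollary}

\begin{proof}
In $H_n$, encode the letters of $A$ by words of length $\lceil\log_2|A|\rceil$ over two local actions of $\alpha$, and likewise for $B$. The encoded language is in $\PGd$, since it asks for every $k$ for a correctly encoded product of blocks with $k$ breaks as a prefix. The word automaton stores one incomplete code word per process. It rejects on an unused code word, or if $d$ interrupts a code word. It has $O(n^3|A||B|)=O(n^8)$ states. The proof of the lower bound applies unchanged to the encoded words $u_{i,g}$, $v_{j,h}$ and $t_\pi$. \qed
\end{proof}

Every trace-closed $\omega$-regular language has a deterministic Muller word automaton with the diamond property~\cite{dm94}. Already this normal form has a superpolynomial cost.

\begin{corollary}
Every deterministic Muller word automaton for $H_n$ with the diamond property has at least $(4/3)^{n/8}$ states.
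\end{corollary}

\begin{proof}
Otherwise its states can be tracked by a complete asynchronous automaton of size less than $(4/3)^{n/4}$. Construct the two traces as in Theorem~\ref{thm:con}, and linearize each block as it is written there. After each block the global state determines the state of the word automaton. So the word automaton visits the same states infinitely often on both words. \qed
\end{proof}

\section{Upper bounds}

In this section $L\in\PGd$. The \emph{residual} of a finite word $w$ is $\{x\mid wx\in L\}$. Let $R$ be the set of residuals. Words act on $R$ by $\rho u=\{x\mid ux\in\rho\}$, and this action has the diamond property. A deterministic word automaton for $L$ has at least $|R|$ states. The next lemma is where we use that the open sets are \emph{prime}-open.

\begin{lemma}\label{lem:prime}
Let $\rho\in R$, and let $Z\sse\Sigma^*$ satisfy $\rho z=\rho$ for all $z\in Z$. Let $x\in A^\omega$ and $y\in B^\omega$ with $xy\in\rho$. If every finite prefix of $x$ and every finite prefix of $y$ is a prefix of a word of $Z$, then $\rho$ contains an infinite product of non-empty words of $Z$.
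\end{lemma}

\begin{proof}
Write $L=\RG\cap\bigcap_kU_k$, and let $w_0$ have residual $\rho$. Since $w_0xy\in\RG$, the word $w_0$ contains a joint action. Suppose that $w_{k-1}\in w_0Z^*$ is defined. Then $w_{k-1}xy\in L$, so this trace has a prime prefix $p$ with $p\R\sse U_k$. A prime prefix cannot contain events of both $x$ and $y$. Hence $p$ is a prefix of $w_{k-1}z$ for some $z\in Z$.

Let $w_k=w_{k-1}zz'z''$, where $z',z''\in Z$ begin with the first letters of $x$ and $y$, respectively. The limit of the words $w_k$ lies in $\RG$ and in every $U_k$, hence in $L$. \qed
\end{proof}

For regular word languages in $G_\delta\cap F_\sigma$ the residuals alone form an acceptor~\cite{sta83}; see~\cite{cg14} for trace-closed languages. The next statement is an asynchronous version of this fact.

\begin{proposition}\label{prop:weak}
Over two processes, every $L\in\PGd\cap\PFs$ with $N$ residuals has a deterministic asynchronous B\"uchi automaton of size $2N^2$.
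\end{proposition}

\begin{proof}
A trace \emph{recurs at} $\rho$ if one of its linearizations has infinitely many prefixes with residual $\rho$. Call $\rho$ \emph{positive} if some trace of $L$ recurs at $\rho$.

We first show that every $x'\in\RG$ that recurs at a positive $\rho$ is in $L$. Let $x\in L$ recur at $\rho$. Write $x=wz_1z_2\cdots$ and $x'=w'z'_1z'_2\cdots$, where $w,w'$ have residual $\rho$, the word $w$ contains a joint action, and each $z_i,z'_i$ fixes $\rho$ and involves both processes. Let $Z$ be the set of all $z_i,z'_i$, with the discrete topology. The map $\zeta\mapsto w\zeta$ sends the space of infinite sequences over $Z$ into $\RG$, and preimages of prime-open sets are open. So the preimages of $L$ and of $\RG\setminus L$ are disjoint $G_\delta$ sets. The first is dense, as it contains all sequences that end with $z_1,z_2,\dots$. If $x'\notin L$, the second is dense as well, contradicting Baire's theorem.

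The automaton tracks the action on $R$, and each process also stores a flag that says whether its last action was joint. The set $F$ contains two sorts of pairs:
\begin{enumerate}
\item the pair of flagged states $(\rho,\rho),(\rho,\rho)$, for each positive $\rho$;
\item the pair of unflagged states $(\rho,r),(\rho,r')$, whenever there are $x\in A^\omega$, $y\in B^\omega$ with $xy\in\rho$ such that $\rho u=r$ for infinitely many prefixes $u$ of $x$, and $\rho v=r'$ for infinitely many prefixes $v$ of $y$.
\end{enumerate}
Every trace of $L$ is accepted. A trace accepted by a pair of the first sort recurs at a positive residual, so it is in $L$.

Consider a trace accepted by a pair of the second sort. If it has a last joint action, it is $wx'y'$ with $w$ of residual $\rho$, $x'\in A^\omega$ and $y'\in B^\omega$. Both this trace and $wxy\in L$ recur at the residual that Lemma~\ref{lem:diamond} assigns to $\rho,r,r'$. Otherwise the trace recurs at $\rho$, and $\rho$ is reachable from $r$ and from $r'$. Then Lemma~\ref{lem:prime} with $Z=\{z\mid\rho z=\rho\}$ shows that $\rho$ is positive. In both cases the trace is in $L$. \qed
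\end{proof}

Now let $L\in\PGd$ be accepted by a deterministic B\"uchi word automaton $\Bb$ with $N$ states, all reachable. We extract from $\Bb$ a partial action with the diamond property. The idea of comparing equivalent states by the words that avoid final states comes from~\cite{ks15,ak22}.

For a state $q$, let $\rho_q$ be the residual accepted from $q$. Let $Z_q$ be the set of words, including the empty one, that lead from $q$ to $q$ without entering a final state. Let $P_q$ be the set of their prefixes. For $u\in P_q$ we have $P_{qu}=u^{-1}P_q$.

A \emph{token} is a pair $\tau=(\rho_q,P_q)$ such that $P_q$ is trace-closed, and $\rho_q$ is its residual. The set $T$ of tokens has at most $N$ elements. For $u\in P_q$ put $\tau u=(\rho_qu,u^{-1}P_q)$, which is again a token. For other $u$, the value $\tau u$ is undefined. Thus $\tau u$ depends only on the trace of $u$. A token \emph{survives} an infinite word if $\tau u$ is defined for all its finite prefixes $u$.

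\begin{lemma}\label{lem:tok}
\begin{enumerate}
\item For every state $q$ there is a token $(\rho_q,P)$ with $P_q\sse P$.
\item An infinite word $z$ lies outside a residual $\rho$ if and only if $z=uz'$ and some token with residual $\rho u$ survives $z'$.
\item If a token with residual $\rho$ survives $x\in A^\omega$ and survives $y\in B^\omega$, then $xy\notin\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Among the states $q'$ with $\rho_{q'}=\rho_q$ and $P_{q'}\supseteq P_q$, choose one with $P_{q'}$ maximal. Let $Y$ be the set of words equivalent to a word of $Z_{q'}$. It is a submonoid whose words fix $\rho_q$. Since $L$ is a set of traces, no infinite product of non-empty words of $Y$ is accepted from $q'$.

Consider the graph on $q'Y$ with an edge from $s$ to $sy$ for each $y\in Y$, and let $q''$ be in a bottom component. Every $y\in Y$ is a prefix of a word of $Y$ that loops at $q''$. By the previous paragraph, this loop enters no final state. So the set $P$ of prefixes of $Y$ satisfies $P_{q'}\sse P\sse P_{q''}$. As $\rho_{q''}=\rho_q$, maximality gives $P_{q'}=P$, which is trace-closed.

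2. If $(\rho_q,P_q)$ survives $z'$, then the run from $q$ on $z'$ enters no final state. Conversely, let $z\notin\rho$, and run $\Bb$ on $z$ from a state with residual $\rho$. After the last final state, some state $q$ occurs infinitely often. So $z=uz'$ with $\rho_q=\rho u$ and all finite prefixes of $z'$ in $P_q$. Now apply part 1.

3. Let the token be $(\rho_q,P_q)$. If $xy\in\rho_q$, then by Lemma~\ref{lem:prime} an infinite product of words of $Z_q$ is accepted from $q$, which is impossible. \qed
\end{proof}

We can now match both bounds of Theorem~\ref{thm:det}. The construction uses breakpoints~\cite{mh84} and latest appearance records~\cite{gh82}.

\begin{theorem}\label{thm:upper}
Over two processes, let $L\in\PGd$ be accepted by a deterministic B\"uchi word automaton with $N$ states. Then $L$ has a deterministic asynchronous Muller automaton of size $2^{O(N)}$, and a deterministic asynchronous B\"uchi automaton of size $2^{O(N\log N)}$. The constants do not depend on the alphabet.
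\end{theorem}

\begin{proof}
The joint actions cut a trace into \emph{rounds}. We write $u\in A^*$ and $v\in B^*$ for the local actions so far in the current round. At its actions a process raises \emph{signals}, and a signal \emph{holds} if it is raised infinitely often.

\smallskip\noindent\emph{Following a token.}
At the start of a round both processes know a triple $\xi=(\rho,G,\tau)$. Here $\rho$ is the residual of the trace so far, $G$ is a set of tokens with residual $\rho$, and $\tau\in G$. Initially $G$ consists of all tokens with residual $L$. By Lemma~\ref{lem:tok}(1), every residual has a token.

Words act on triples componentwise: undefined tokens are dropped from $G$, and the third component may become undefined. This action has the diamond property, and the processes track it. At a joint action $d$ they compute $(\rho',G',\tau')=\xi uvd$. If $G'$ is empty, they \emph{refill} it with all tokens of residual $\rho'$. If $\tau'$ is undefined, they \emph{replace} it by an element of $G'$.

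Process $\alpha$ raises $\mathit{fail}$ at each replacement, and at each local action after which $\tau u$ is undefined. Process $\beta$ raises $\mathit{fail}$ at each local action after which $\tau v$ is undefined.

Consider a trace with infinitely many joint actions. One of the signals $\mathit{fail}$ holds exactly if there are infinitely many replacements. If there are finitely many, the trace is outside $L$ by Lemma~\ref{lem:tok}(2). Conversely, if it is outside $L$, then from some round on a token with the current residual survives the rest of the trace. After a later refill, $G$ never becomes empty again. So there are finitely many refills. Between refills $|G|$ does not increase, and it drops at each replacement. Hence there are finitely many replacements. Thus such a trace is in $L$ if and only if a signal $\mathit{fail}$ holds.

\smallskip\noindent\emph{The last round.}
We describe a second device for $\alpha$; process $\beta$ runs the symmetric one. The \emph{kind} of a token $(\rho',P)$ is the set $P\cap B^*$. For $a\in A$, the kind of $\tau a$ is contained in that of $\tau$, because $av$ and $va$ are equivalent for $v\in B^*$. Let $T(r,\kappa)$ be the set of tokens with residual $r$ and kind $\kappa$. These sets are pairwise disjoint. Put $\Theta=\{\rho v'\mid v'\in B^*\}$. By Lemma~\ref{lem:diamond}, process $\alpha$ can compute $\sigma u$ for every $\sigma\in\Theta$ from $\rho$ and $\rho u$.

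For each $\sigma\in R$ and each kind $\kappa$, process $\alpha$ keeps a set $C_{\sigma,\kappa}$ of tokens. All sets are empty at the start of a round, and those with $\sigma\notin\Theta$ stay empty. On a letter $a\in A$ with $|\Theta ua|<|\Theta u|$, all sets are emptied. On any other $a\in A$, for $\sigma\in\Theta$,
\[
C_{\sigma,\kappa}:=
\begin{cases}
T(\sigma ua,\kappa)&\text{if }C_{\sigma,\kappa}=\emptyset,\\
C_{\sigma,\kappa}\,a\cap T(\sigma ua,\kappa)&\text{otherwise.}
\end{cases}
\]
The signal $(\sigma,\kappa)$ is raised at each action of $\alpha$ after which $C_{\sigma,\kappa}$ is empty.

Suppose that $\sigma u=\sigma'u$ for distinct $\sigma,\sigma'\in\Theta$. All sets were emptied when these two residuals merged. So $C_{\sigma,\kappa}=C_{\sigma',\kappa}$, and the two signals were last raised at the same time. In particular it suffices to store the union $C\sse T$ of all sets, since $C_{\sigma,\kappa}=C\cap T(\sigma u,\kappa)$ for $\sigma\in\Theta$.

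Let $V_\rho(x)$ be the set of signals $(\sigma,\kappa)$ that hold when $\alpha$ reads $x\in A^\omega$ in a round that starts with residual $\rho$. Define $W_\rho(y)$ likewise for $\beta$. For $\sigma\in\Theta$ we have:
\begin{itemize}
\item[($*$)] $(\sigma,\kappa)\notin V_\rho(x)$ if and only if $x=u_1x_1$ and some token of $T(\sigma u_1,\kappa)$ survives $x_1$ without changing its kind.
\end{itemize}
Indeed, if $C_{\sigma,\kappa}$ is never empty from some time on, then one of the finitely many tokens it contains at that time stays in it forever. Conversely, $|\Theta u|$ decreases only finitely often. If the set is empty after the last decrease and after $u_1$, then at the next step it receives the surviving token, and it is never empty again.

We claim that $xy\in\rho$ and $V_\rho(x)\sse V_\rho(x')$ imply $x'y\in\rho$. Suppose that $x'y\notin\rho$. By Lemma~\ref{lem:tok}(2) we can write $x'=u_0x''$ and $y=v_0y''$, with a token $\tau_0$ of residual $\rho u_0v_0$ that survives a linearization of $x''y''$. So $\tau_0u'v'$ is defined for all finite prefixes $u'$ of $x''$ and $v'$ of $y''$. The kinds of the tokens $\tau_0u'$ decrease to a limit $\kappa$, which contains all finite prefixes of $y''$. By ($*$), the signal $(\rho v_0,\kappa)$ is not in $V_\rho(x')$, hence not in $V_\rho(x)$. By ($*$) again, $x=u_1x_1$ and some token of $T(\rho v_0u_1,\kappa)$ survives $x_1$. Having kind $\kappa$, this token also survives $y''$. Lemma~\ref{lem:tok}(3) gives $x_1y''\notin\rho v_0u_1$, that is, $xy\notin\rho$. This proves the claim. The symmetric claim holds for $W_\rho$.

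\smallskip\noindent\emph{Acceptance.}
In addition, $\alpha$ raises $\mathit{joint}$ at each joint action, and $\mathit{at}_\rho$ at each local action in a round that starts with residual $\rho$. We accept a trace of $\RG$ if both of the following are true:
\begin{itemize}
\item[(a)] One of the signals $\mathit{fail}$ holds.
\item[(b)] The signal $\mathit{joint}$ holds, or there are $\rho\in R$, $x_0\in A^\omega$ and $y_0\in B^\omega$ with $x_0y_0\in\rho$ such that $\mathit{at}_\rho$ and all signals of $V_\rho(x_0)$ and $W_\rho(y_0)$ hold.
\end{itemize}
With infinitely many joint actions, (b) is true and (a) is equivalent to membership in $L$. Otherwise the last round is some $xy$, starting with a triple $(\rho,G,\tau)$. By the two claims, (b) is equivalent to $xy\in\rho$. If $xy\in\rho$, then by Lemma~\ref{lem:tok}(3) the token $\tau$ does not survive both $x$ and $y$, so (a) is true. Hence we accept exactly $L$.

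A local state consists of two triples, the set $C$, and two bits that say whether the last action was joint and whether it raised $\mathit{fail}$. There are $2^{O(N)}$ such states, and each determines the signals just raised. So (a) and (b) form a Muller condition.

\smallskip\noindent\emph{The B\"uchi condition.}
Each process now also stores the total preorder of its signals by the time they were last raised. Initially all count as just raised. The signals $(\sigma,\kappa)$ with an empty set were raised at the last action. Those with a non-empty set fall into at most $N$ groups of tied signals, one per set $T(\sigma u,\kappa)$. There are at most $N+2$ other signals. So at most $(2N+3)^{2N+3}$ preorders occur with a given local state. Let each process keep its previous state and preorder as well. The size is then $2^{O(N\log N)}$.

For a set $V$ of signals of one process, let $F_V$ be the set of its states in which the last action raised all those signals of $V$ that had been waiting longest. If $V$ is empty, this is the set of all states. Otherwise $F_V$ is entered exactly when the oldest of the last raising times in $V$ increases. So $F_V$ is visited infinitely often if and only if all signals of $V$ hold.

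The conjunction of (a) and (b) contains no negation. It is therefore a finite disjunction of conditions ``all signals of $V$ and of $W$ hold'', with $V$ a set of signals of $\alpha$ and $W$ a set of signals of $\beta$. The union of the corresponding sets $F_V\times F_W$ is a B\"uchi condition for $L$. \qed
\end{proof}

\section*{Conclusion}

For two processes that both run forever, and languages in $\PGd$ given by deterministic B\"uchi word automata, Theorems~\ref{thm:det} and~\ref{thm:upper} determine the cost of distribution up to the constant in the exponent. It is $2^{\Theta(N\log N)}$ for B\"uchi and $2^{\Theta(N)}$ for Muller acceptance, when the alphabet may grow with $N$. For the subclass $\PGd\cap\PFs$ it is at most quadratic.

Two of our lower bounds are not matched. With infinitely many joint actions, the cost for Muller acceptance lies between $2^{\Omega(N^{1/3})}$ and $2^{O(N)}$. For non-deterministic input we do not know whether the bounds of Theorem~\ref{thm:nondet} are optimal. We also leave open whether the upper bounds extend to every fixed number of processes.

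\end{document}
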